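# Exact Accuracy Exponents for Bilinear Camera and Shape Fitting under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the worst-case time to fit a camera and a convex combination of exemplar shapes to image points depends on the additive tolerance $\epsilon$. The fit must come within $\epsilon$ of the best camera in a box given in advance, although the returned camera may lie outside that box. Branching on the six linear entries of an affine camera gives a guarantee of order $\epsilon^{-6}$. We show that, up to logarithms, $\epsilon^{-9/2}$ convex programs suffice for the $L_1$-norm and $\epsilon^{-5/2}$ for the $L_2$-norm. Under the Strong Exponential Time Hypothesis (SETH), no algorithm that is polynomial in the size of the data can lower either exponent.

Under the same assumptions, we find the exponents for orthographic cameras, weak perspective cameras and affine cameras of every fixed size. For an ordinary image, the $L_1$ exponent is strictly larger than the $L_2$ exponent in all three camera models.

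## 1. Introduction

Reconstructing a shape from exemplars couples a few camera parameters to many shape coefficients. Once the camera is fixed, the problem is convex. Chandraker and Kriegman [5] turned this into a globally convergent algorithm that branches on the camera alone, in both the $L_1$-norm and the $L_2$-norm. Their bound on the relaxation gap is linear in the width of a camera box, so each branching dimension contributes a factor $1/\epsilon$ to the worst-case guarantee.

This paper asks how many of those dimensions are needed. We allow any algorithm, and look for the least exponent $\kappa$ for which time $\epsilon^{-\kappa}$, times a polynomial in the input length, suffices. Section 3 gives the precise setting, in which the box is an a priori bound on the camera. Assuming SETH, the answers are as follows.

| Camera | Parameters, without translation | $L_1$-norm | $L_2$-norm |
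|---|---|---|---|
| Orthographic | $3$ | $3$ | $5/2$ |
| Weak perspective | $4$ | $3$ | $2$ |
| Affine, $2\times3$ | $6$ | $9/2$ | $5/2$ |
| Affine, $k\times n$ | $kn$ | $k(n-1)+\frac{k-1}{2}$ | $\max\{k(n-k),\frac{kn-1}{2}\}$ |

*Table 1. Accuracy exponents. The upper bounds are unconditional.*

The exponent is thus not a count of parameters. In least squares, an affine camera has the same exponent as an orthographic one, and freeing the scale of an orthographic camera lowers the exponent.

The two norms differ for a geometric reason. In the $L_2$-norm, transformations of the image plane can be moved onto the data, where they act linearly. Only the viewing direction ever needs a grid of mesh $\epsilon$, and only when the residual is tiny. In the $L_1$-norm, a pair of opposite outliers can hide one image coordinate of a point. The camera rows then see different data, and each row direction needs its own fine grid. Only the ratio of the row lengths can be searched more coarsely.

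Section 2 reviews earlier work and Section 3 states the main theorem. Section 4 gives the algorithms and Section 5 the matching lower bounds. Section 6 lists consequences, Section 7 discusses limitations, and the appendix proves two technical lemmas.

## 2. Related Work

The fitting problem, including the use of convex combinations of exemplars, is taken from [5]. Later approaches include convex relaxation [19] and a sum of squares method [17]. The latter certifies optimality when its relaxation is tight, which is observed empirically. Searching over rotations with a convex inner problem is developed in [8], and an inverse scale is used for 3D shape fitting in [6]. The convergence order of branching on a subset of variables is analyzed in [10]. We know of no earlier matching upper and lower bounds for camera and shape fitting.

Vavasis [16] approximates quadratic programs with $d$ negative eigenvalues using about $\epsilon^{-d/2}$ convex programs. That result does not apply directly here, since even the squared $L_2$ error is quartic. Our $L_1$ algorithm uses the parametric treatment of products due to Konno and Kuno [11].

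A single nonconvex direction already causes NP-hardness [12, 13], even over the simplex [15]. Linear programs with a parameter in the constraint matrix are studied in [3]. To identify an exponent, a reduction must also waste almost none of the available precision. Ours use the folding constructions of Ben-Tal and Nemirovski [2] and Yarotsky [18] (see also [1]), and pairwise variables in the style of Sherali and Adams [14].

## 3. Accuracy Exponents

Fix $k\ge1$ and $n\ge2$. The input consists of an image $U\in\mathbb Q^{k\times N}$, exemplars $X^1,\dots,X^m\in\mathbb Q^{n\times N}$ and a tolerance $\epsilon\le1$, which we take to be a power of two. With $S(\alpha)=\sum_i\alpha_iX^i$, the error of a fit is

$$f(A,t,\alpha)=\|U-AS(\alpha)-t\mathbf 1^\top\|,\qquad \alpha\ge0,\quad \textstyle\sum_i\alpha_i=1. \tag{1}$$

The norm is the entrywise $L_1$-norm or $L_2$-norm, and the data are scaled so that $\|U\|\le1$ and $\|X^i\|\le1$.

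An *affine* camera is any $k\times n$ matrix. An *orthographic* camera is a $2\times3$ matrix with $AA^\top=I$, and a *weak perspective* camera is a nonnegative multiple of one. Call a camera *bounded* if its entries lie in $[-1,1]$, and let $f^*$ be the least error over the bounded cameras of the chosen model.

An *$\epsilon$-solution* is a fit with $f\le f^*+\epsilon$ whose camera belongs to the model. That camera need not be bounded. When the box contains a globally optimal camera, this is ordinary $\epsilon$-optimality.

The *accuracy exponent* is the infimum of those $\kappa$ for which an $\epsilon$-solution can be computed in time $\epsilon^{-\kappa}$ times a polynomial in the bit length of the input. We use SETH [9] only through the following consequence: for no $c<1$ can satisfiability of a CNF formula $\varphi$ with $v$ variables be decided in time $2^{cv}|\varphi|^{O(1)}$.

**Theorem 1.** *For each camera model and norm, the accuracy exponent is at most the value in Table 1. Under SETH, it equals that value.*

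## 4. Algorithms

Constants in this section depend only on $k$ and $n$, and $\tilde O$ hides powers of $\log(1/\epsilon)$. It suffices to reach error $f^*+O(\epsilon)$.

Each algorithm solves a list of convex programs and returns the best fit found. Each program minimizes an explicit convex function over a product of boxes and simplices, with a Lipschitz constant polynomial in $m$, $N$ and $1/\epsilon$. It can therefore be solved to accuracy $\epsilon^2/4$ in polynomial time [7].

Write $D_s=\{\beta\ge0:\sum_i\beta_i\le s\}$. For affine and weak perspective cameras, a pair $(A,\beta)$ stands for the camera $(\sum_i\beta_i)A$ and the shape $\beta/\sum_i\beta_i$, or for the zero camera if $\beta=0$. The overall scale then costs nothing. In these models, $f^*\le1$.

### 4.1. The $L_1$-norm case

**Proposition 1.** *For affine cameras in the $L_1$-norm, $\tilde O(\epsilon^{-k(n-1)-(k-1)/2})$ convex programs suffice. The returned camera is bounded.*

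*Proof.* Take an optimal bounded camera and absorb its largest absolute entry into $\beta\in D_1$. By trying every row, we may assume that this entry lies in row 1. At a cost of $O(\epsilon)$, we may then write row $i$ as $(\tau_i/w_i)\hat a_i^\top$, where:

- $\hat a_i$ lies on a grid of mesh $\epsilon$ on the surface of $[-1,1]^n$;
- $\tau_i\in[\epsilon,1]$ is a power of two and $w_i\in[1,2]$;
- $\tau_1=w_1=1$.

Enumerate the $\hat a_i$ and $\tau_i$. The error in row $i$ is $r_i/w_i$, where

$$r_i=\|w_iU_i-\tau_i\hat a_i^\top S(\beta)-t_i'\mathbf 1^\top\|_1,\qquad t_i'=w_it_i .$$

The function $r_i$ is convex in $(\beta,w_i,t'_i)$. Optimal translations are medians of residuals, so we may restrict $t_i'$ to a constant interval. For every $\nu>0$,

$$\frac{r^2}{2\nu}+\frac{\nu}{2w^2}=\frac rw+\frac{(rw-\nu)^2}{2\nu w^2}. \tag{2}$$

Replace each $r_i/w_i$ with $i\ge2$ by the left side of (2), with its own parameter $\nu_i$. This gives a convex upper bound on the error.

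Enumerate each $\nu_i$ in $\{j^2\epsilon:1\le j\le O(\epsilon^{-1/2})\}$. At the near-optimal fit above, $r_iw_i=O(1)$. The least $j$ with $j^2\epsilon\ge r_iw_i$ gives $\nu_i-r_iw_i\le2j\epsilon$, so the last term of (2) is at most $2\epsilon$. Hence one of the programs has value at most $f^*+O(\epsilon)$. Multiplying the numbers of choices gives the stated count. □

The half-integer arises because the last search is over a residual, with only $\epsilon^{-1/2}$ values for each row after the first.

### 4.2. The $L_2$-norm case

Center the image and the exemplars, so that $t=0$ is optimal. Given a base camera $A_0$, we optimize over all cameras $H^{-1}A_0$ with $H$ near the identity. Put

$$R=HU-A_0S(\beta),\qquad W=H+H^\top-I,\qquad \Psi(H,\beta)=\operatorname{tr}(R^\top W^{-1}R). \tag{3}$$

**Lemma 1.** *On the set where $H-I$ has spectral norm at most $\eta\le1/4$, the function $\Psi$ is convex and*

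$$\|U-H^{-1}A_0S(\beta)\|^2\le\Psi\le(1+2\eta^2)\,\|U-H^{-1}A_0S(\beta)\|^2 .$$

*Proof.* Both $R$ and $W\succeq I/2$ are affine in $(H,\beta)$, and the matrix fractional function is jointly convex [4, §3.1.7]. The squared error equals $\operatorname{tr}(R^\top(HH^\top)^{-1}R)$. Since $HH^\top=W+(H-I)(H-I)^\top$, we have $W\preceq HH^\top\preceq(1+2\eta^2)W$. Inverting gives the bounds. □

We next need a small set of base cameras that also covers nearly singular matrices. Let $\chi=\max_{1\le j\le\min(k,n)}j(n-j)$. The appendix proves the following.

**Lemma 2.** *Let $\sigma\le1$ and $\eta$ be powers of two, with $\eta$ below a small constant. One can enumerate a set $\mathcal A$ of*

$$O\big(\eta^{-(kn-1)}\sigma^{-\chi}\log^{k-1}(2/\sigma)\big)$$

*rational matrices with this property. For every $\hat A$ whose largest absolute entry is $1$, there are a fixed $H=I+O(\eta)$ and a random $A_0\in\mathcal A$ such that $H^{-1}A_0-\hat A$ has mean zero and is always $O(\eta\sigma)$.*

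**Proposition 2.** *For affine cameras in the $L_2$-norm, $\tilde O(\epsilon^{-\max\{k(n-k),(kn-1)/2\}})$ convex programs suffice.*

*Proof.* For each power of two $\sigma\in[\epsilon,1]$, choose a power of two $\eta$ within a factor $2$ of $c\sqrt{\epsilon/\sigma}$, where $c$ is a small constant. For each $A_0\in\mathcal A$, minimize $\Psi$ over $\beta\in D_1$ and over $H$ in a box of radius $O(\eta)$ about $I$.

Consider a level with $\sigma/2\le\max(f^*,\epsilon)\le\sigma$. Write an optimal fit as $(\hat A,\beta)$, with $\hat A$ as in Lemma 2. The rounding error has mean zero, so

$$\mathbb E\,\|U-H^{-1}A_0S(\beta)\|^2=f^{*2}+O(\eta^2\sigma^2).$$

By Lemma 1, some program has value at most $f^{*2}+O(\eta^2\sigma^2)$. For small $c$, this is at most $f^{*2}+\epsilon\sigma/4$. Since $(f^*+\epsilon)^2\ge f^{*2}+\epsilon\sigma/2$, that program yields an $\epsilon$-solution.

Level $\sigma$ uses

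$$\tilde O\big((\sigma/\epsilon)^{(kn-1)/2}\sigma^{-\chi}\big) \tag{4}$$

programs. The expression in (4) is largest at $\sigma=1$ or $\sigma=\epsilon$, so the exponent is $\max\{\chi,(kn-1)/2\}$. If $n\ge2k$, then $\chi=k(n-k)$. Otherwise $k(n-k)\le\chi\le n^2/4\le(kn-1)/2$. □

### 4.3. Orthographic and weak perspective cameras

Take a net of viewing directions, with one rational orthographic camera for each. This gives $O(h^{-2})$ cameras $V$ such that every orthographic camera is within $h$ of some $GV$ with $G\in SO(2)$.

**Proposition 3.** *In the $L_1$-norm, $O(\epsilon^{-3})$ convex programs suffice for both models. In the $L_2$-norm, $O(\epsilon^{-5/2})$ suffice for orthographic cameras and $O(\epsilon^{-2})$ for weak perspective cameras.*

*Proof.* For the $L_1$-norm, enumerate both $V$ and $G$ at mesh $\epsilon$. A bounded weak perspective camera has scale less than $2$, which we absorb into $\beta\in D_2$.

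For orthographic least squares, take $h=\epsilon$ and use $\|U-GVS\|=\|G^\top U-VS\|$. The circle $SO(2)$ is within $\epsilon$ of an inscribed rational polygon with $O(\epsilon^{-1/2})$ edges. For each $V$ and each edge, minimize $\|HU-VS(\alpha)\|^2$ over $\alpha$ and over $H$ on the edge. Then round $H^\top$ to a nearby rational rotation.

For weak perspective least squares, use the levels $\sigma$ and $\eta$ of Proposition 2, and set $h=\eta\sigma$. Take a best fit over all scales in $[0,2]$, whose error is at most $f^*$. Its orthographic factor minimizes a smooth function on a compact manifold without boundary. Replacing that factor by a nearby $GV$ therefore raises the squared error by only $O(h^2)$. Now write

$$G=\sqrt{1+\tau^2}\,H^{-1}G_0,\qquad H=\begin{pmatrix}1&-\tau\\ \tau&1\end{pmatrix},\qquad \tau=O(\eta),$$

where $G_0$ is one of $O(1/\eta)$ rational rotations. Absorb the scalar factor into $\beta\in D_4$, and minimize (3) over $(\tau,\beta)$ with $A_0=G_0V$. Every resulting camera is a weak perspective camera, and the error analysis of Proposition 2 applies. Level $\sigma$ uses $O(\eta^{-1}h^{-2})=O(\epsilon^{-3/2}\sigma^{-1/2})$ programs, which sums to $O(\epsilon^{-2})$. □

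## 5. Lower Bounds

Let $\varphi$ be a CNF formula with $v$ variables and no repeated literal in a clause. We write $\mathrm{poly}$ for a positive quantity bounded by a polynomial in $|\varphi|$. The polynomial may depend on $k$, $n$ and the constant $\delta$ below.

**Proposition 4.** *Let $\kappa$ be an entry of Table 1 and let $\delta>0$. In polynomial time, one can construct from $\varphi$ an instance of the corresponding problem, a threshold $f_0$ and a gap $\Gamma\ge2^{-(1+\delta)v/\kappa}/\mathrm{poly}$ such that:*

- *if $\varphi$ is satisfiable, then $f^*\le f_0$;*
- *otherwise, every fit in the model, bounded or not, has $f\ge f_0+\Gamma$.*

This completes Theorem 1. An algorithm with exponent $\kappa'<\kappa$, run with $\epsilon$ just below $\Gamma/2$, would decide $\varphi$ in time $2^{(1+\delta)v\kappa'/\kappa}\,\mathrm{poly}$. For small $\delta$, this contradicts SETH.

### 5.1. Encoding a formula

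We use two devices on nonnegative variables. Inequalities are turned into equations with nonnegative slack variables.

A *chain* of length $r$ and slope $\lambda\in[2,3]$ has variables $\xi=z_0$ and $z_i^+,z_i^-$ for $1\le i\le r$. Write $z_i=z_i^++z_i^-$. The constraints are

$$u_i:=z_i^+-z_i^--\lambda z_{i-1}+\lambda-1=0,\qquad z_r\le1 .$$

Define an affine function $\zeta$ and a nonnegative defect $\pi$ by

$$\zeta=\lambda^{-2r}+\sum_i\lambda^{-2i}(\lambda-1)(2\lambda z_{i-1}-\lambda+1),\qquad \pi=\sum_i4\lambda^{-2i}z_i^+z_i^- .$$

**Lemma 3.** *Let $\gamma=1-2/\lambda$.*

*(a) For any choice of one variable from each pair $z_i^\pm$, there is a solution in which the chosen variables lie in $[\gamma,1]$, the others vanish, and $\zeta=\xi^2\le1$.*

*(b) If $\lambda=2$, every $\xi\in[0,1]$ extends to a solution with $0\le\zeta-\xi^2\le4^{-r}$.*

*(c) If the constraints are violated by at most $\rho\le1$, then $\zeta-\xi^2\ge\pi-3\rho$.*

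*Proof.* Put $d_i=z_i^+-z_i^-$. Then

$$4z_i^+z_i^-+u_i(2d_i-u_i)=z_i^2-(\lambda z_{i-1}-\lambda+1)^2 .$$

Summing with weights $\lambda^{-2i}$ gives

$$\zeta-\xi^2=\pi+\lambda^{-2r}(1-z_r^2)+\sum_i\lambda^{-2i}u_i(2d_i-u_i). \tag{5}$$

For (a), set $z_r=1$ and $z_{i-1}=(\lambda-1\pm z_i)/\lambda\in[\gamma,1]$, using the chosen signs. For (b), set $z_i=|2z_{i-1}-1|$, with one of $z_i^\pm$ equal to zero.

For (c), we have $z_r\le1+\rho\le2$ and $\lambda z_{i-1}\le z_i+\lambda$, so every $z_i\le2$. Thus $|2d_i-u_i|\le5$, and the last two terms of (5) total at least $-3\rho/4-5\rho/3\ge-3\rho$. □

A *register* stores $r$ digits from $\{0,\dots,B-1\}$ in one real multiplier $x$, where $B=2^b$. Let $\theta=1/(2B)$. The nonnegative variables are $\mu_i(c)$ and, for $j<i$, $\mu_{ij}(c,d)$, where $c,d$ are digits. The constraints are

$$\sum_d\mu_{ij}(c,d)=\mu_i(c),\qquad \sum_c\mu_{ij}(c,d)=\mu_j(d), \tag{6}$$

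$$0\le(x-\theta^ic)\mu_i(c)-\sum_{j<i}\theta^j\sum_d d\,\mu_{ij}(c,d)\le\tfrac12\theta^i\mu_i(c). \tag{7}$$

**Lemma 4.** *(a) For every digit string $(c_i)$, there is a solution with $x\in[0,1/2]$ in which $\mu_i$ is the indicator of $c_i$.*

*(b) If $x\in\mathbb R$ and the constraints are violated by at most $\rho$, then some digit string satisfies $\sum_{c\ne c_i}\mu_i(c)\le3B(10B)^r\rho$ for all $i$.*

The proof is in the appendix. The loss per digit beyond the base $B$ is an absolute constant, so it becomes negligible for large $b$.

Now let $\kappa=p+q/2$. Fix $b\ge4/\delta$ and a rational slope $2<\lambda<\min(3,2^{1+\delta})$. Take $p$ registers of length $r_1=\lceil v/(\kappa b)\rceil$ and $q$ chains of length $r_2=\lceil v/(2\kappa)\rceil$. Together they hold at least $v$ bits, among which we place the variables of $\varphi$.

Give each literal a linear *value*. In a chain, the two literals of bit $i$ have values $z_i^+$ and $z_i^-$. In a register, the value is the sum of $\mu_i(c)$ over the digits $c$ that make the literal true. For each clause, require the values of its literals to sum to at least $\gamma$. Since a clause has at most $2v$ literals, we obtain:

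> (∗) If all literals that are false under an assignment have value at most $\gamma/(8v)$, and the clause constraints are violated by at most $\gamma/4$, then the assignment satisfies $\varphi$.

Collect the nonnegative variables into a vector $y$. Every constraint now has the form

$$g_j(y)+x_{\ell(j)}h_j(y)=0, \tag{8}$$

where $g_j,h_j$ are affine and $h_j=0$ for the linear constraints. Let $\rho$ be the largest absolute value of the left sides.

**Lemma 5.** *If $\varphi$ is satisfiable, there are $x\in[0,1/2]^p$ and a polynomially bounded $y\ge0$ with $\rho=0$ and $\zeta_l=\xi_l^2\le1$ for every chain $l$. Otherwise, all $x\in\mathbb R^p$ and $y\ge0$ satisfy*

$$\rho+\sum_l\pi_l\ge\epsilon_0,\qquad\text{where }\ \epsilon_0\ge2^{-(1+\delta)v/\kappa}/\mathrm{poly}.$$

*Proof.* The first claim follows from Lemmas 3(a) and 4(a). For the second, put

$$\epsilon_0=\Big(\frac{\gamma}{8v}\Big)^2\min\Big\{\frac{(10B)^{-r_1}}{3B},\ \lambda^{-2r_2}\Big\}.$$

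Our choices of $b$ and $\lambda$ give the stated size. Suppose $\rho+\sum_l\pi_l<\epsilon_0$. Read the register bits using Lemma 4(b), and read each chain bit from the larger of $z_i^\pm$. The smaller is at most $\lambda^{r_2}\sqrt{\pi_l}/2$, so (∗) shows that $\varphi$ is satisfiable. □

We describe fitting instances by listing correspondences $s(y)\mapsto u$, where the model point $s(y)$ is affine in $y$ and the image point $u$ is constant. We may append *spare* variables of either sign, each written as a difference of two new coordinates of $y$.

Restrict $y$ to a simplex $Y=\{y\ge0:\sum_i y_i\le\Lambda\}$, where $\Lambda\le\mathrm{poly}$ is large enough for the intended solutions. The shapes at the vertices of $Y$ are the exemplars.

Finally, add the negative of every correspondence and rescale the data. By symmetry and convexity, $t=0$ is then optimal. These steps change errors by a known polynomial factor, so we ignore translation and normalization below. Unit vectors are written $\mathbf e_i$.

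### 5.2. The $L_2$-norm case with small residual

**Exponent $k(n-k)$, for $n>k$.** Take $p=k(n-k)$ and $q=0$, and arrange the multipliers in a $k\times(n-k)$ matrix $Z$. Use these correspondences:

- $(s^i,0)\mapsto\mathbf e_i$ for $i\le k$, where $s^i\in\mathbb R^k$ is spare;
- $(\tilde s^j,h_j\mathbf e_l)\mapsto0$ for each constraint (8) with multiplier $Z_{il}$. Coordinate $i$ of $\tilde s^j\in\mathbb R^k$ is $-g_j$, and the others are spare.

If $\varphi$ is satisfiable, the camera $G[I\mid -Z]$ fits exactly on setting $s^i=G^{-1}\mathbf e_i$ and $\tilde s^j=h_jZ\mathbf e_l$. We may take $G=I$. For $k=2$ and $n=3$, we may instead take any $G$ that makes the camera orthographic, since then $G^{-1}G^{-\top}=I+ZZ^\top$ is bounded.

Conversely, let $[G\mid G']$ be any camera with $f\le1/2$. The first correspondences give $\|G[s^1\cdots s^k]-I\|\le1/2$, so $G$ is invertible and $\|G^{-1}\|\le\mathrm{poly}$. Define $Z=-G^{-1}G'$. The point for constraint $j$ projects to $G(\tilde s^j-h_jZ\mathbf e_l)$, and coordinate $i$ of the bracket is $-(g_j+Z_{il}h_j)$. Hence

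$$\rho\le\mathrm{poly}\cdot f. \tag{9}$$

For unsatisfiable $\varphi$, Lemma 5 gives $f\ge\epsilon_0/\mathrm{poly}$. This proves the exponent $k(n-k)$ for affine cameras and the exponent $2$ for weak perspective cameras.

**Exponent $5/2$ for orthographic cameras.** Take $p=2$ and $q=1$. Add spare variables $w_i=w_i^+-w_i^-$ for $i=1,2$. Add two chains of slope $2$ and length $r'$ that start at $w_i^++w_i^-$, with affine functions $\zeta_i'$. Also add the linear constraint

$$\zeta/4+\zeta_1'+\zeta_2'=1. \tag{10}$$

Encode all constraints as above, so that (9) holds with the new ones included in $\rho$. Then add the correspondence $(\xi/2,w_1,w_2)\mapsto\mathbf e_1$.

Suppose $\varphi$ is satisfiable. On the unit circle orthogonal to $(x_1,x_2,1)$, the first coordinate takes every value in $[0,1/2]$. Choose a point $(\xi/2,w_1,w_2)$ on this circle, and make it the first row of an orthographic camera with that viewing direction. By Lemma 3(b), only (10) is violated, and $f\le2\cdot4^{-r'}$.

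Suppose $\varphi$ is unsatisfiable. We may assume $f\le1/2$ and $\rho\le1$. Orthographic projection does not increase length, so $\xi^2/4+w_1^2+w_2^2\ge1-2f$. Lemma 3(c) gives $w_i^2\le\zeta'_i+3\rho$. Together with (10), these imply $\zeta-\xi^2\le8f+28\rho$. By Lemmas 3(c) and 5,

$$\epsilon_0\le\rho+\pi\le8f+32\rho\le\mathrm{poly}\cdot f .$$

Taking $r'$ to be a large constant multiple of $|\varphi|$ separates the two cases.

### 5.3. The $L_2$-norm case with large residual

We prove the exponent $(kn-1)/2$ for affine cameras. Take $p=0$ and $q=kn-1$. Fix a rational $\omega$ with $\lambda<\omega<\min(3,2^{1+\delta})$ and an integer $K\ge2\omega^2/(\omega^2-\lambda^2)$. Define

$$Q(y)=\sum_{\text{chains}}\sum_i\omega^{-2i}\big(4z_i^+z_i^-+Ku_i^2\big)+\sum_{\text{clauses }j}g_j^2 .$$

This function is nonnegative on $Y$, and it has a zero there if $\varphi$ is satisfiable. Otherwise, (∗) gives

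$$Q\ge\epsilon_1:=(\gamma/8v)^2\omega^{-2r_2}\quad\text{on }Y .$$

For arbitrary real $y$, the Cauchy–Schwarz inequality gives

$$(z_i^+-z_i^-)^2\le\omega^2z_{i-1}^2+\tfrac K2(u_i-\lambda+1)^2\le\omega^2z_{i-1}^2+Ku_i^2+4K .$$

Thus $4z_i^+z_i^-+Ku_i^2\ge z_i^2-\omega^2z_{i-1}^2-4K$, and each chain contributes at least $-\xi^2-4K/3$ to $Q$.

Put $c(y)=(\xi_1,\dots,\xi_q,2qK)\in\mathbb R^{kn}$. The quadratic polynomial $Q+|c|^2$ is then nonnegative everywhere, so we can write

$$Q+|c|^2=\sum_j\psi_j(y)^2$$

with rational affine functions $\psi_j$. These can be found in polynomial time. Symmetric Gaussian elimination gives squares with nonnegative rational weights, and each weight $a/a'=aa'/a'^2$ splits into rational squares through the binary expansion of $aa'$.

Split $c$ into vectors $c_1,\dots,c_k\in\mathbb R^n$. Over all indices, use the correspondences

$$c_i\mapsto\mathbf e_i,\qquad c_{ij}\mathbf e_l-c_{il}\mathbf e_j\mapsto0\ \ (j<l),\qquad \psi_j\mathbf e_l\mapsto0 .$$

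By Lagrange's identity, the first two kinds of points for index $i$ contribute $|c_i|^2I$ to $SS^\top$. Therefore $SS^\top=(2|c|^2+Q)I$. Viewing $c$ as a $k\times n$ matrix, we get

$$f^2=k-2\langle A,c\rangle+(2|c|^2+Q)\|A\|^2 .$$

The minimizer $A=c/(2|c|^2+Q)$ is a bounded camera, and

$$\min_Af^2=k-\frac12+\frac{Q}{2(2|c|^2+Q)} .$$

This equals $k-1/2$ at a satisfying solution. For unsatisfiable $\varphi$, it exceeds $k-1/2$ by at least $\epsilon_1/\mathrm{poly}$ throughout $Y$. Since $\epsilon_1\ge2^{-(1+\delta)2v/q}/\mathrm{poly}$, the exponent is at least $q/2$. With Section 5.2, this settles the $L_2$ column.

### 5.4. The $L_1$-norm case

Outliers let us address a single camera row $A_i$. To charge a term $|\tau-A_is(y)|$, place two model points at $s(y)/2$. Both image points have coordinate $i$ equal to $\tau/2$. Their other coordinates are $M$ for the first point and $-M$ for the second.

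The pair costs at least $|\tau-A_is|+2(k-1)M$. For a sufficiently large $M\le\mathrm{poly}$, equality holds for all bounded cameras and all $y\in Y$. A signed term $A_is$ is charged through $|M'+A_is|\ge M'+A_is$, which is likewise an equality for bounded cameras when $M'$ is large.

Hence any sum $J$ of such terms is realized by an instance with $f\ge J+f_0$, where $f_0$ is known and equality holds for bounded cameras.

**Affine cameras.** Take $p=k(n-1)$ and $q=k-1$. Index the multipliers as $x_{il}$ with $2\le l\le n$. Index the chains by $i=2,\dots,k$, and set $\xi_1=0$. Let $P\le\mathrm{poly}$ be an integer bounding $1+\xi_i$, $|\zeta_i-1|$ and $|\zeta_i-\xi_i^2|$ on $Y$. Put $K=8kP^2$ and $\Delta_i=A_{i1}(1+\xi_i)-1$, and define

$$J=K\sum_{i=1}^k|\Delta_i|+K\sum_j|A_{i1}g_j+A_{il}h_j|+\sum_{i=2}^k\big[A_{11}(1-\xi_i)+A_{i1}(\zeta_i-1)\big].$$

In the middle sum, $(i,l)$ indexes the multiplier of constraint $j$. The last sum differs by at most $kP\sum_i|\Delta_i|$ from

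$$\Sigma=\sum_{i=2}^k\frac{\zeta_i-\xi_i^2}{1+\xi_i}\ \ge-kP .$$

If $\varphi$ is satisfiable, the bounded camera with rows $(1,x_{i2},\dots,x_{in})/(1+\xi_i)$ gives $J=0$.

Suppose $\varphi$ is unsatisfiable. If some $|\Delta_i|\ge1/2$, then $J\ge(K-kP)/2-kP\ge1$. Otherwise every $A_{i1}\ge1/(2P)$, and setting $x_{il}=A_{il}/A_{i1}$ gives $J\ge4kP\rho+\Sigma$. This is at least $1$ when $\rho>1$. When $\rho\le1$, Lemmas 3(c) and 5 give

$$J\ge4kP\rho+\frac1P\sum_i\pi_i-3k\rho\ge\frac{\epsilon_0}{P}.$$

The exponent is therefore at least $k(n-1)+(k-1)/2$.

**Orthographic and weak perspective cameras.** Take $p=3$ and $q=0$, with spare variables $s_1,s_2$. Let $J$ consist of $|1-s_1A_{11}|+|1-s_2A_{22}|$ and one term for each constraint. For $\ell(j)=1,2,3$, that term is, respectively,

$$|A_{11}g_j+A_{12}h_j|,\qquad |A_{11}g_j+A_{13}h_j|,\qquad |A_{22}g_j+A_{23}h_j| .$$

If $\varphi$ is satisfiable, normalize the orthogonal rows $(1,x_1,x_2)$ and $(-x_1-x_2x_3,1,x_3)$. The resulting orthographic camera gives $J=0$ with $s_1,s_2\le2$.

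Conversely, any camera with $J\le1/2$ has $|A_{11}|,|A_{22}|\ge1/\mathrm{poly}$. Taking $x=(A_{12}/A_{11},A_{13}/A_{11},A_{23}/A_{22})$ gives $\rho\le\mathrm{poly}\cdot J$. Lemma 5 now yields the exponent $3$, which completes the proof of Proposition 4. □

## 6. Applications

Theorem 1 covers several other fitting problems. In each, the upper bound is unconditional and the lower bound assumes SETH.

- **One image coordinate.** For points in $\mathbb R^n$, the exponent is $n-1$ in both norms. Apart from the overall scale, no branching dimension can be saved.
- **Several views.** For $F$ affine images of the same 3D shape, take $k=2F$ and $n=3$. The exponents are $5F-\frac12$ in the $L_1$-norm and $3F-\frac12$ in the $L_2$-norm.
- **3D scans.** Affine registration of an exemplar model to corresponding 3D points has $k=n=3$. The exponents are $7$ and $4$.

The reductions have polynomial size. Hence, unless P = NP, none of the problems in Table 1 can be solved in time polynomial in the data and $\log(1/\epsilon)$. By Section 5.2, it is already NP-hard to decide whether an image is an exact affine, weak perspective or orthographic projection of a convex combination of exemplars.

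## 7. Discussions

Branching only on the camera removes the exponential dependence on the number of exemplars. Under SETH, Theorem 1 identifies how much of the remaining search is unavoidable. For a $2\times3$ affine camera, robustness raises the exponent from $5/2$ to $9/2$, and the lower bound uses the insensitivity to outliers that motivates the $L_1$-norm.

These are worst-case statements, and we report no experiments. The hard instances are highly structured and use the nonnegativity of the shape coefficients, so they do not conflict with the good empirical performance in [5, 17].

One variant remains open. If the returned camera must itself be bounded, all our lower bounds still hold, as do the upper bounds for orthographic cameras and for affine cameras in the $L_1$-norm. The other algorithms may leave the box, and we have not determined the exponents of those problems under a hard box constraint.

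## Appendix

*Proof of Lemma 2.* Apply Gaussian elimination with complete pivoting to $\hat A$. Stop when no entry of absolute value at least $\sigma$ remains to be used as a pivot. Up to row and column permutations, which we enumerate,

$$\hat A=LT,\qquad T=\begin{pmatrix}T_{11}&T_{12}\\0&T_{22}\end{pmatrix}.$$

Here $T_{11}$ is $r\times r$ and upper triangular, with pivots $d_1=\pm1,d_2,\dots,d_r$. The matrix $L$ is unit lower triangular with entries in $[-1,1]$, and it differs from $I$ only in its first $r$ columns. Entries of row $i\le r$ of $T$ are at most $|d_i|$ in absolute value, $|d_{i+1}|\le2|d_i|$, and entries of $T_{22}$ are smaller than $\sigma$.

Let $\delta_i$ be the power of two with $\delta_i\le|d_i|<2\delta_i$. Then $\sigma\le\delta_i=O(1)$, and $\delta_j=O(\delta_i)$ for $j>i$. We round in three steps.

1. Round the free entries of $L$ to multiples of $\eta$, obtaining $L_0$.
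2. For $j=2,\dots,r$ in turn, scale row $j$ of $T$ by $1+O(\eta)$ and add $O(\eta)$ multiples of it to earlier rows, so that column $j$ consists of multiples of $\eta\delta_j$. Earlier columns do not change, and row $i\le r$ remains $O(\delta_i)$. The result is $H_1T$ with $H_1=I+O(\eta)$.
3. Round each entry in the last $n-r$ columns at random to an adjacent multiple of $\eta\sigma$, preserving its mean. Call the result $T_0$.

Put $A_0=L_0T_0$ and $H=L_0H_1L^{-1}$. Since $L^{-1}=O(1)$, we have $H=I+O(\eta)$. Moreover,

$$H^{-1}A_0-\hat A=LH_1^{-1}(T_0-H_1T),$$

which has mean zero and is $O(\eta\sigma)$.

It remains to count. There are $O(\log^{k-1}(2/\sigma))$ choices of $r$ and the $\delta_i$. Each of the $kn-1$ positions other than $(1,1)$ holds one free entry of $L_0$ or $T_0$. That entry has $O(1/\eta)$ possible values, with an extra factor $\delta_i/\delta_j$ when $i<j\le r$, and an extra factor $\delta_i/\sigma$ when $i\le r<j$. The extra factors multiply to

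$$\prod_{i\le r}(\delta_i/\sigma)^{n+1-2i}.$$

Each base lies between $1$ and $O(1/\sigma)$. The positive exponents form an initial segment, and $\sum_{i\le j}(n+1-2i)=j(n-j)$. The product is therefore $O(\sigma^{-\chi})$. □

*Proof of Lemma 4.* For (a), take $x=\sum_i\theta^ic_i$ and $\mu_{ij}(c,d)=\mu_i(c)\mu_j(d)$. For every $i\ge0$, the tail $\sum_{j>i}\theta^jc_j$ lies in $[0,\theta^i/2]$. This gives both $x\le1/2$ and (7).

For (b), choose the digits in order. Let $x^{(i)}=x-\sum_{j<i}\theta^jc_j$ and $I_c=\theta^i[c,c+\frac12]$, and let $c_i$ index an interval nearest to $x^{(i)}$. Distinct intervals $I_c$ and $I_{c_i}$ are at least $\theta^i|c-c_i|/2$ apart, so

$$\operatorname{dist}(x^{(i)},I_c)\ge\theta^i|c-c_i|/4 .$$

Substitute $x=x^{(i)}+\sum_{j<i}\theta^jc_j$ into (7). Using the first equation of (6) and $B\sum_j\theta^j\le1$, we obtain

$$\mu_i(c)\operatorname{dist}(x^{(i)},I_c)\le2\rho+\sum_{j<i}\theta^j\sum_d|d-c_j|\,\mu_{ij}(c,d).$$

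Put $E_i=\theta^i\sum_c|c-c_i|\,\mu_i(c)$. Summing over $c$ and using the second equation of (6) gives

$$E_i/4\le3B\rho+\sum_{j<i}E_j .$$

By induction, $E_i\le12B\rho\,5^{i-1}$. Hence $\sum_{c\ne c_i}\mu_i(c)\le\theta^{-i}E_i\le3B(10B)^r\rho$. □

## References

[1] B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

[3] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.

[4] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[5] M. Chandraker and D. Kriegman. Globally optimal bilinear programming for computer vision applications. In *CVPR*, 2008.

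[6] H. J. Choi, M. Kim, and N. Figueroa. ASM-6D: Fast certified pose-shape inference with complete correspondence flow maps. arXiv:2610.15287, 2026.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] R. Hartley and F. Kahl. Global optimization through rotation space search. *IJCV*, 82(1):64–79, 2009.

[9] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2):367–375, 2001.

[10] R. Kannan and P. Barton. Convergence-order analysis of branch-and-bound algorithms for constrained problems. *J. Glob. Opt.*, 71(4):753–813, 2018.

[11] H. Konno and T. Kuno. Generalized linear multiplicative and fractional programming. *Ann. Oper. Res.*, 25:147–161, 1990.

[12] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Glob. Opt.*, 9:113–119, 1996.

[13] P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Glob. Opt.*, 1:15–22, 1991.

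[14] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3):411–430, 1990.

[15] Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

[16] S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Prog.*, 57:279–311, 1992.

[17] H. Yang and L. Carlone. In perfect shape: Certifiably optimal 3D shape reconstruction from 2D landmarks. In *CVPR*, 2020.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[19] X. Zhou, S. Leonardos, X. Hu, and K. Daniilidis. 3D shape estimation from 2D landmarks: A convex relaxation approach. In *CVPR*, 2015.
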